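# Brachistochrones of the Brownian gyrator: five time windows at finite compression and the exact minimum time at infinite compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fastest connection between two non-equilibrium steady states of the Brownian gyrator, with the stiffness $k$ and the coupling $u$ restricted to the triangle $|u|\le k\le K$. For initial and target parameters inside the triangle and a coupled target ($u_f\ne0$), we prove that the minimum time over all measurable protocols is attained with at most five constant time windows. Five are necessary when the initial state is coupled and the target is nearly uncoupled. One of them is then an isotropic compression, so the optimum is not bang-bang. In the limit $K\to\infty$ we obtain the exact minimum time for every coupled target. It is continuous on these targets and shorter than the relaxation time. The three-bang protocols of Patrón, Plata and Prados attain it outside an explicit region, inside which four bangs are needed. Finally, no protocol takes a coupled state to an uncoupled one in finite time, even if repulsive potentials of the same form are allowed. At fixed $K$, the minimum time from a coupled state grows as $K^{-1}\ln(1/|u_f|)$ when $u_f\to0$.

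## I. Introduction

Swift state-to-state transformations bring a system to a prescribed state in finite time by varying its external parameters [3]. When these parameters are constrained, one may ask for the fastest transformation, the brachistochrone. This question has been addressed for granular gases [4] and for harmonically trapped particles under thermal control [5].

The Brownian gyrator (BG) is a natural setting in which to ask it for non-equilibrium steady states (NESSs). It is an overdamped particle in an elliptic trap whose two coordinates feel different temperatures [6,7]. Finite-time connections between its NESSs were constructed in Ref. [8].

The closest earlier work is that of Patrón, Plata and Prados [1], also presented in Ref. [2]. They posed the brachistochrone problem for non-repulsive traps of bounded stiffness. From Pontryagin's Maximum Principle they argued that optimal protocols are either purely bang-bang or purely singular. For infinite compression they constructed three-bang protocols and took the fastest of them as the brachistochrone, noting that they could not exclude faster protocols with more bangs. The resulting time has jumps, and it diverges as $u_f^{-2}$ when a coupled state is driven towards an uncoupled one. They also asked whether repulsive potentials would make uncoupled targets reachable.

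Here we optimise over all admissible protocols. For a coupled target and parameters inside the control set, we prove the following.

1. At any finite maximum stiffness, five constant windows suffice, and this bound is sharp. The five-window optimum mixes bangs with a singular window, a possibility excluded in Ref. [1].
2. At infinite compression, the minimum time is given by an explicit criterion. Three bangs attain it exactly when the target lies outside an explicit region. The jumps and the $u_f^{-2}$ divergence disappear.
3. From a coupled initial state and at finite compression, the true divergence as $u_f\to0$ is logarithmic. Repulsive potentials change neither its leading term nor the unreachability of $u_f=0$.

Related results concern different problems. Covariance steering with unrestricted linear feedback is treated in Ref. [10], and minimum periods of work-extracting BG cycles in Ref. [9]. Sigalotti [11] proved a local five-arc bound for driftless three-dimensional systems with two independently bounded inputs. Our system has a drift and a triangular control set, and our bound is global.

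We use several standard ideas of geometric control: second variations of switching times, loss of optimality where symmetric trajectories meet [12], and the selection of a simple protocol among equally fast ones, in the spirit of Ref. [13].

Section II introduces the model, and Sec. III derives two speed limits. Section IV poses the control problem and states the main results. Section V constructs the optimal protocols at infinite compression, and Sec. VI examines the dependence on the target. Section VII concludes. The proofs for finite compression are in the appendices.

## II. Model

The particle has friction coefficient $\gamma$ and moves in the potential
$$U=\tfrac12k(x^2+y^2)+uxy .$$
Its coordinates are coupled to baths at fixed temperatures $T_x\ne T_y$. Starting from a NESS, its distribution remains a centred Gaussian.

Following Ref. [1], we measure $k,u$ in units of the initial stiffness $k_i$ and time in units of $\gamma/k_i$. With $x_\pm=(x\pm y)/\sqrt2$, the state is described by
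$$z_{1,2}=\frac{k_i\langle x_\pm^2\rangle}{k_B(T_x+T_y)},\qquad z_3=\frac{k_i\langle x_+x_-\rangle}{k_B(T_x-T_y)} .$$
Writing $a=k+u$ and $b=k-u$, the evolution equations are
$$\dot z_1=1-2az_1,\qquad \dot z_2=1-2bz_2,\qquad \dot z_3=1-(a+b)z_3. \tag{1}$$
The change $u\to-u$ exchanges $z_1$ and $z_2$. For $|u|<k$, the NESS is
$$\boldsymbol z=\Big(\frac1{2(k+u)},\frac1{2(k-u)},\frac1{2k}\Big),\qquad \rho\equiv\frac{z_3}{\sqrt{z_1z_2}}=\sqrt{1-r^2},\qquad r\equiv\frac uk. \tag{2}$$
At a NESS, $z_3$ lies between $z_1$ and $z_2$, strictly so if $u\neq0$. The initial and target NESSs have parameters $(1,u_i)$ and $(k_f,u_f)$, and we label their quantities by $i$ and $f$. The relaxation time of the target is $t_{\rm R}=1/[2(k_f-|u_f|)]$.

For a protocol of duration $t_f$, define
$$p(t)=e^{-\int_t^{t_f}a},\qquad q(t)=e^{-\int_t^{t_f}b},\qquad p_0=p(0),\qquad q_0=q(0).$$
By Eq. (1), the protocol reaches the target if and only if
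$$z_{1,f}=z_{1,i}p_0^2+\int_0^{t_f}p^2,\qquad z_{2,f}=z_{2,i}q_0^2+\int_0^{t_f}q^2,\qquad z_{3,f}=z_{3,i}p_0q_0+\int_0^{t_f}pq. \tag{3}$$

For non-repulsive potentials, $a,b\ge0$, so $p$ and $q$ are non-decreasing. To describe infinite compression we allow them to jump. An *ideal protocol* consists of numbers $p_0,q_0\in[0,1]$ and non-decreasing functions $p,q$ on $(0,t_f)$, with values in $[p_0,1]$ and $[q_0,1]$ respectively. It reaches the target if Eq. (3) holds.

A jump of $p$ is an instantaneous *P quench*,
$$(z_1,z_2,z_3)\mapsto(\xi^2z_1,z_2,\xi z_3),\qquad 0\le\xi<1,$$
where $\xi$ is the ratio of $p$ before the jump to $p$ after it. This includes the jumps from $p_0$ to $p(0^+)$ and from $p(t_f^-)$ to $1$. Jumps of $q$ are *N quenches*, with $z_1$ and $z_2$ exchanged. These are the infinite-compression bangs of Ref. [1].

## III. Speed limits for the Brownian gyrator

The first bound does not require the potential to be confining. Let $\Lambda=\sqrt{z_1z_2}-z_3$. At a NESS,
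$$\Lambda=\frac1{2\sqrt{k^2-u^2}}-\frac1{2k},$$
which vanishes only if $u=0$.

**Proposition 1.** *Let $u_i\ne0$. No integrable controls $k(t),u(t)$, of either sign, reach a NESS with $u_f=0$ in finite time. If $u_f\neq0$ and $k(t)\le K$ with $K>0$, every connection satisfies*
$$t_f\ge\frac1{2K}\ln\frac{\Lambda_i}{\Lambda_f}. \tag{4}$$

*Proof.* Equation (1) keeps $z_1,z_2$ positive and gives
$$\dot\Lambda=-2k\Lambda+\frac{(\sqrt{z_1}-\sqrt{z_2})^2}{2\sqrt{z_1z_2}}. \tag{5}$$
Hence $\Lambda(t)\ge\Lambda_i\exp(-2\int_0^tk)$, which proves both claims. ∎

In particular, $z_1z_2\ge z_3^2$ along every admissible trajectory. The second bound survives at infinite compression.

**Proposition 2.** *Let $u_i\ne0$ and $u_f>0$, and set*
$$\eta=\frac{u_f}{k_f|u_i|}\sqrt{\frac{1-u_i}{k_f-u_f}} .$$
*Every ideal protocol reaching the target satisfies*
$$t_f\ge t_{\rm R}\Big(1-\frac{u_f^2}{k_f^2u_i^2}\Big). \tag{6}$$
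*Equality requires $q_0=\eta$ and $p_0=\eta(1+u_i)k_f/(k_f+u_f)$, together with $q\equiv1$ and $p\equiv k_f/(k_f+u_f)$ on $(0,t_f)$.*

*Proof.* Put $\lambda=z_{3,f}/z_{1,f}=(k_f+u_f)/k_f$. Equations (2) and (3) give
$$\begin{aligned}r_f^2z_{2,f}&=z_{2,f}-2\lambda z_{3,f}+\lambda^2z_{1,f}\\&=u_i^2z_{2,i}q_0^2+z_{1,i}\big[\lambda p_0-(1+u_i)q_0\big]^2+\int_0^{t_f}(q-\lambda p)^2 .\end{aligned}$$
Since $\eta^2=r_f^2z_{2,f}/(u_i^2z_{2,i})$, it follows that $q_0\le\eta$. Therefore
$$t_f\ge\int_0^{t_f}q^2=z_{2,f}-z_{2,i}q_0^2\ge z_{2,f}-z_{2,i}\eta^2 .$$
This is Eq. (6), because $z_{2,f}=t_{\rm R}$. Equality forces $q\equiv1$, $q_0=\eta$ and the vanishing of both squares. ∎

## IV. Control problem for the brachistochrone. Main results

### A. Control set

Admissible protocols are measurable functions with values in the triangle $|u|\le k\le K$. Equivalently, $a,b\ge0$ and $a+b\le2K$. In the $(k,u)$ plane, the vertices and the midpoint of the edge NP are
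$${\rm O}=(0,0),\qquad {\rm P}=(K,K),\qquad {\rm N}=(K,-K),\qquad {\rm M}=(K,0).$$

A *window* is a maximal time interval on which the control is constant, and a *bang* is a window at a vertex. We describe a protocol by the word listing its windows in chronological order. The letters X and Y stand for P or N, not necessarily distinct. A *subword* is obtained by deleting letters. Protocols that differ on a null set of times are identified.

Unless stated otherwise, we assume
$$|u_i|<1<K,\qquad 0<|u_f|<k_f<K,\qquad \boldsymbol z_f\ne\boldsymbol z_i. \tag{7}$$

**Lemma 1.** *For each $\epsilon>0$, the target has a neighbourhood in which any point can be steered to any other in time $\epsilon$ by an admissible protocol.*

*Proof.* Fix $u=u_f$ and vary $k$. The linearisation at the target has a diagonal drift matrix, with the distinct entries $-2(k_f\pm u_f)$ and $-2k_f$. Its input vector $-2\boldsymbol z_f$ has no zero entry. The Kalman determinant is thus a nonzero multiple of a Vandermonde determinant. A controllable linearisation at an equilibrium implies small-time local controllability, with controls arbitrarily close to the equilibrium control [14, Theorem 3.8]. ∎

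Holding the controls at $(k_f,u_f)$ brings the state arbitrarily close to the target, so Lemma 1 makes the target reachable. The control set is compact and convex, and Eq. (1) is affine in the controls. By Filippov's theorem [15], the minimum connection time is attained. We denote it by $t_K$.

### B. Pontryagin's Maximum Principle

Along a brachistochrone there is a nonzero vector $\boldsymbol\psi(t)$ with the following properties [15]. It solves
$$\dot\psi_1=2a\psi_1,\qquad\dot\psi_2=2b\psi_2,\qquad\dot\psi_3=(a+b)\psi_3 ,$$
so each component keeps its sign. At almost every time, the control maximises
$$\Pi=\boldsymbol\psi\cdot\dot{\boldsymbol z}=\psi_1+\psi_2+\psi_3+a\phi_{\rm P}+b\phi_{\rm N},$$
where
$$\phi_{\rm P}=-2\psi_1z_1-\psi_3z_3,\qquad \phi_{\rm N}=-2\psi_2z_2-\psi_3z_3 .$$
The maximum is a constant $h\ge0$.

Put $\delta=\phi_{\rm P}-\phi_{\rm N}$ and $m=\max(\phi_{\rm P},\phi_{\rm N})$. Then
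$$\dot\phi_{\rm P}=-2\psi_1-\psi_3,\qquad \dot\phi_{\rm N}=-2\psi_2-\psi_3,\qquad \dot\delta=2(\psi_2-\psi_1), \tag{8}$$
$$\dot\phi_{\rm P}+\dot\phi_{\rm N}=4K\max(m,0)-2h. \tag{9}$$
Maximisation gives $b=0$ where $\delta>0$, and $a=0$ where $\delta<0$. It also gives $k=K$ where $m>0$, and the vertex O where $m<0$.

### C. Main results

**Theorem 1 (finite compression).** *Under the assumptions (7), every brachistochrone is of one of the following types.*

*(a) It stays on one edge of the triangle. For the edges OP, ON and NP, respectively, $t_K$ equals*
$$z_{2,f}-z_{2,i},\qquad z_{1,f}-z_{1,i},\qquad \frac1{2K}\ln\frac{k_f(K-1)}{K-k_f}.$$
*There is then an equally fast protocol with at most four windows, each at O, P, N or M.*

*(b) It is bang-bang, with at most four bangs.*

*(c) It is XMYOY, with all five windows present. This requires $u_i\ne0$. Here X is N for $u_i>0$ and P for $u_i<0$, while Y is P for $u_f>0$ and N for $u_f<0$. During M one has $z_1=z_2$. During O one has $z_3=\min(z_1,z_2)$.*

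*In particular, five windows always suffice.*

The next result shows that the bound is sharp. For $u_i\neq0$, let $t_{\rm X}$ be the time at which the window X of type (c), started from $\boldsymbol z_i$, reaches $z_1=z_2$. Let $\Lambda_{\rm X}>0$ be the value of $\Lambda$ at that time.

**Theorem 2 (nearly uncoupled targets).** *Fix $K>1$, $0<|u_i|<1$ and $0<k_f<K$. For all sufficiently small $|u_f|>0$, every brachistochrone is of type (c), and*
$$t_K=\frac1{2K}\ln\frac{4k_f^3\Lambda_{\rm X}}{u_f^2}+t_{\rm X}+\frac1{2k_f}-\frac1{2K}+O(|u_f|). \tag{10}$$

Theorem 1 is proved in Appendices A and B, and Theorem 2 in Appendix C. They correct the classification in Ref. [1]. The analysis of singular windows in Appendix B of that work sets aside the possibilities $u\equiv0$ on the edge NP and $k\equiv0$ on the edges OP and ON. These are the windows M and O of type (c).

For infinite compression we take $u_f>0$, without loss of generality, so that $z_{1,f}<z_{3,f}<z_{2,f}=t_{\rm R}$. Define
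$$t_0=\max\{0,\;z_{1,f}-z_{1,i},\;z_{2,f}-z_{2,i}\},\qquad F(\alpha,\beta)=\rho_i\cos\alpha\cos\beta+\sin\alpha\sin\beta .$$
For $t\ge t_0$, let
$$\alpha_-=\arctan\sqrt{t/z_{1,i}},\qquad\alpha_+=\arcsin\sqrt{\min(1,t/z_{1,f})},$$
and define $\beta_\pm$ in the same way with $z_2$ in place of $z_1$. Then $\alpha_-\le\alpha_+$ and $\beta_-\le\beta_+\le\alpha_+$. Finally, set
$$\rho_+(t)=\max_{\alpha_-\le\alpha\le\alpha_+}F(\alpha,\beta_+),\qquad
\rho_-(t)=\begin{cases}\min\{F(\alpha_+,\beta_-),\,F(\alpha_-,\beta_+)\},&t<z_{1,f},\\[2pt]0,&t\ge z_{1,f}.\end{cases}$$

**Theorem 3 (infinite compression).** *Let $|u_i|<1$ and $0<u_f<k_f$. The limit $t_\infty=\lim_{K\to\infty}t_K$ exists and is the minimum duration of an ideal protocol reaching the target. It satisfies*
$$t_\infty=\min\{t\ge t_0:\ \rho_-(t)\le\rho_f\le\rho_+(t)\}<t_{\rm R}. \tag{11}$$
*Let $\mathcal D$ be the region*
$$u_i\neq0,\qquad \frac{u_f}{k_f}<|u_i|,\qquad \eta<\min\Big\{1,\frac1{1+u_i}\Big\}.$$

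*(i) In $\mathcal D$,*
$$t_\infty=\frac1{2(k_f-u_f)}\Big(1-\frac{u_f^2}{k_f^2u_i^2}\Big). \tag{12}$$
*The unique optimal ideal protocol is NPOP, with successive quenching factors $\eta$, $\eta(1+u_i)$ and $k_f/(k_f+u_f)$. Its first two quenches commute. Every protocol with at most three bangs is strictly slower.*

*(ii) Outside $\mathcal D$, at most three bangs attain $t_\infty$. If $t_0$ satisfies the inequalities in Eq. (11), then $t_\infty=t_0$, attained by a subword of PN, POP, OPO or NON. Otherwise $t_\infty$ is the smallest $t>t_0$ solving one of*
$$\frac{t+\rho_i\sqrt{z_{2,i}(z_{1,f}-t)}}{\sqrt{z_{1,f}(z_{2,i}+t)}}=\rho_f,\quad t\le z_{1,f};\qquad
\frac{t+\rho_i\sqrt{z_{1,i}(z_{2,f}-t)}}{\sqrt{z_{2,f}(z_{1,i}+t)}}=\rho_f,\quad t\le z_{2,f}. \tag{13}$$
*These correspond to PON and NOP, respectively.*

## V. Constructing optimal protocols at infinite compression

This section proves Theorem 3. We first find every duration for which an ideal connection exists, and then identify the protocol at the least such duration.

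### A. Protocols with one waiting window

Call an ideal protocol of duration $t$ *matched* if it satisfies the first two equations in (3). This requires $t\ge t_0$. For a matched protocol, define $\alpha,\beta\in[0,\pi/2]$ by
$$\int_0^tp^2=z_{1,f}\sin^2\alpha,\qquad\int_0^tq^2=z_{2,f}\sin^2\beta .$$
The bounds $p_0\le p\le1$ and $q_0\le q\le1$ place $(\alpha,\beta)$ in the rectangle
$$R=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+].$$
By the Cauchy–Schwarz inequality, the final value of $\rho$ is at most $F(\alpha,\beta)$.

Conversely, each point of $R$ is realised by constant $p$ and $q$, and then $\rho=F(\alpha,\beta)$. Such a *constant profile* consists of initial quenches, one O window and final quenches. There is no initial P quench when $\alpha=\alpha_-$. There is no final P quench when $\alpha=\alpha_+$ and $t\le z_{1,f}$. The same holds for N and $\beta$. Thus the left sides in Eq. (13), which are $F(\alpha_+,\beta_-)$ and $F(\alpha_-,\beta_+)$, belong to PON and NOP.

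On $[0,\pi/2]^2$ we have
$$\partial_\alpha^2F=\partial_\beta^2F=-F\le0,\qquad(\partial_\alpha+\partial_\beta)F=(1-\rho_i)\sin(\alpha+\beta)\ge0. \tag{14}$$
Also, $\partial_\beta F\ge0$ when $\beta\le\alpha$. From any point of $R$, move in the direction $(1,1)$ to the boundary. If the side $\alpha=\alpha_+$ is met first, raise $\beta$ to $\beta_+\le\alpha_+$. Neither move lowers $F$, so $\max_RF=\rho_+(t)$.

### B. Admissible durations

**Proposition 3.** *Let $u_f>0$. An ideal protocol of duration $t$ reaches the target if and only if $t\ge t_0$ and $\rho_-(t)\le\rho_f\le\rho_+(t)$.*

*Proof.* For $t=0$ the claim is immediate, since quenches preserve $\rho$ and lower $z_1,z_2$ independently. Let $t>0$. We have already shown that $t\geq t_0$ and $\rho_f\le\rho_+$ are necessary.

*Necessity of the lower bound.* Let $t<z_{1,f}$. The constant profiles with $\alpha=\alpha_-$ and $\alpha=\alpha_+$ have $(p_0,p)=(A,A)$ and $(B,1)$, where
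$$A=\sqrt{\frac{z_{1,f}}{z_{1,i}+t}},\qquad B=\sqrt{\frac{z_{1,f}-t}{z_{1,i}}}.$$
Any matched protocol has $p_0=sA+(1-s)B$ for some $s\in[0,1]$. As in the Bhatia–Davis variance bound [16], we average the inequality $(p-p_0)(1-p)\ge0$. For the time average $\bar p$, this gives
$$\bar p\ge f(p_0),\qquad f(x)=\frac{z_{1,f}+tx-z_{1,i}x^2}{t(1+x)} .$$
The function $f$ is the sum of an affine function and $(z_{1,f}-z_{1,i}-t)/[t(1+x)]$. It is therefore concave, as $t\ge t_0$. Since $f(A)=A$ and $f(B)=1$, we get
$$\bar p\ge sA+(1-s).$$
The same argument applies to $q$, with its own weight.

Both $p$ and $q$ are non-decreasing, so Chebyshev's integral inequality yields
$$z_{3,f}\ge z_{3,i}p_0q_0+t\,\bar p\,\bar q .$$
By the preceding bounds, the right side is at least a convex combination of the final values of $z_3$ at the four corners of $R$. Hence $\rho_f$ is at least the smallest corner value of $F$.

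Two corners can be discarded. Moving from $(\alpha_+,\beta_+)$ in the direction $(-1,-1)$ does not raise $F$, by Eq. (14). It leads to a side on which $F$ is concave, so one of the other three corners has no larger value. At $(\alpha_-,\beta_-)$, the derivatives $\partial_\alpha F$ and $\partial_\beta F$ have the signs of $z_{1,i}-z_{3,i}$ and $z_{2,i}-z_{3,i}$. One of these is non-positive, so by concavity an adjacent corner has no larger value. Thus $\rho_f\ge\rho_-(t)$.

*Sufficiency.* For $t<z_{1,f}$, constant profiles realise all of $[\rho_-,\rho_+]$, because $R$ is connected.

For $t\ge z_{1,f}$, take $p_0=0$ and let $p$ be the indicator function of $(t-z_{1,f},t)$. With any matched $q$, the final $z_3$ is at most $z_{1,f}<z_{3,f}$. Another matched protocol gives $\rho=\rho_+\ge\rho_f$. Matched protocols form a convex set in the variables $(p_0^2,p^2,q_0^2,q^2)$, and $z_3$ is continuous along segments. Some intermediate protocol therefore reaches the target. ∎

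If $t_0<z_{1,f}$, then as $t\uparrow z_{1,f}$,
$$F(\alpha_+,\beta_-)\to\sin\beta_-\le\sqrt{z_{1,f}/z_{2,f}}<\rho_f .$$
So the lower condition holds strictly near the only possible discontinuity of $\rho_-$, and the set in Eq. (11) is closed. Both conditions hold strictly near $t=t_{\rm R}>t_0$, where $\rho_+=1$. The minimum in Eq. (11) therefore exists and is less than $t_{\rm R}$. Call it $t_*$.

### C. The optimal protocols

In $\mathcal D$, the data in the equality case of Proposition 2, with the positive duration (12), form an ideal protocol. Its three quenching factors lie in $(0,1)$, and substitution verifies Eq. (3). Proposition 2 shows that it is the unique optimum. This proves (i) for ideal protocols.

For (ii), there are three cases.

**Case $t_*=0$.** Two quenches PN suffice.

**Case $t_*=t_0>0$.** If $t_0=z_{1,f}-z_{1,i}$, then $p\equiv p_0=1$ and $t_0<z_{1,f}$. A constant profile reaches the target, and it is a subword of NON.

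Otherwise $t_0=z_{2,f}-z_{2,i}$ and $q\equiv q_0=1$. A constant profile, now a subword of POP, reaches the target unless $t_0\ge z_{1,f}$ and $\rho_f<F(\alpha_-,\beta_+)$. In that situation, consider the matched OPO protocols
$$p=\begin{cases}p_0&\text{on }(0,s),\\1&\text{on }(s,t_0),\end{cases}\qquad p_0^2=\frac{z_{1,f}-t_0+s}{z_{1,i}+s},\qquad t_0-z_{1,f}\le s\le t_0 .$$
At the lower end of this range, $z_3=z_{1,f}<z_{3,f}$. At the upper end, $\rho=F(\alpha_-,\beta_+)>\rho_f$. An intermediate $s$ reaches the target.

**Case $t_*>t_0$.** By minimality, $\rho_f=\rho_-(t_*)$ or $\rho_f=\rho_+(t_*)$. The first equality gives one of the equations (13). For the second, write
$$F(\alpha,\beta_+)=\sqrt{1-u_i^2\cos^2\beta_+}\;\cos(\alpha-\alpha_*),\qquad\tan\alpha_*=\frac{\tan\beta_+}{\rho_i}.$$

- If $\alpha_*\le\alpha_-$, the maximum is at $\alpha_-$. This gives the NOP equation.
- If $\alpha_*\ge\alpha_+$, then $t_*<z_{1,f}$ and $\rho_i\sqrt{z_{2,f}-t_*}\le\sqrt{z_{1,f}-t_*}$. Consequently $z_{3,f}=t_*+\rho_i\sqrt{(z_{1,f}-t_*)(z_{2,f}-t_*)}\le z_{1,f}$, which is false.
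- If $\alpha_-<\alpha_*<\alpha_+$, then $r_f^2=u_i^2(1-t_*/z_{2,f})$. Hence $r_f<|u_i|$ and $z_{2,f}-t_*=\eta^2z_{2,i}$. The inequality $t_*>t_0$ gives $\eta<1$, and $\alpha_*>\alpha_-$ gives $\eta(1+u_i)<1$. The target is then in $\mathcal D$.

Outside $\mathcal D$, therefore, $t_*$ solves one of the equations (13). Every solution $t>t_0$ gives a connecting protocol, so $t_*$ is the smallest solution.

### D. The limit $K\to\infty$

Every admissible protocol defines an ideal one, so $t_K\ge t_*$.

Conversely, take the optimal ideal protocol just constructed. Replace each quench by a window at the corresponding vertex, of duration $-\ln\xi/(2K)$ if $\xi>0$ and $K^{-1/2}$ if $\xi=0$. As $K\to\infty$, the total duration tends to $t_*$ and the final state tends to the target. Lemma 1, applied with a fixed stiffness bound, removes the remaining error in a time $\epsilon$ as small as we wish. Hence $t_K\to t_*$, and Theorem 3 is proved. ∎

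## VI. Minimum connection time as a function of the target state

**Corollary.** *For a fixed initial state, $t_K$ is continuous on $0<|u_f|<k_f<K$, and $t_\infty$ is continuous on $0<|u_f|<k_f$.*

*Proof.* By Lemma 1, sufficiently close targets can be joined in either direction in time $\epsilon$. Their minimum times thus differ by at most $\epsilon$. The same neighbourhood serves for all larger $K$, so the estimate passes to the limit. ∎

The jumps reported in Ref. [1] therefore come from the restriction to three bangs. So does the $u_f^{-2}$ divergence, which belongs to the OPN protocol.

In fact, an ideal OPN protocol with a positive waiting time and two nontrivial quenches is never optimal. It has constant $p,q<1$. Let $c=\max(p,q)$, keep $p_0$ and $q_0$, and replace $(p,q,t_f)$ by $(p/c,\,q/c,\,c^2t_f)$. Equation (3) is unchanged and the duration is shorter.

The gain can be large. For $u_i=1/2$ and $(k_f,u_f)=(2,1/5)$, the OPN duration solves $t^2-32t-8=0$, so it is about $32.2$. This target lies in $\mathcal D$, where the four-bang protocol takes $4/15$.

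For $u_i\ne0$, the limits $u_f\to0$ and $K\to\infty$ do not commute. Equations (10) and (12) give
$$t_K\sim\frac1K\ln\frac1{|u_f|},\qquad t_\infty\to\frac1{2k_f}\qquad(u_f\to0).$$
Since $\Lambda_f\sim u_f^2/(4k_f^3)$, the lower bound (4) differs from $t_K$ by $O(1)$. That bound allows any $u(t)$ and any $k(t)\le K$. Repulsive potentials of this form can therefore save only a bounded time as $u_f\to0$.

## VII. Summary and discussion

For coupled targets and parameters inside the triangular control set, the BG always has a brachistochrone with at most five windows. Nearly uncoupled targets, approached from a coupled state, need all five. The protocol equalises the two variances, compresses isotropically to reduce $\Lambda$, and then lets the particle diffuse freely between two short anisotropic compressions.

At infinite compression, Eq. (11) gives the global minimum for every coupled target. It proves that the three-bang description of Ref. [1] is right outside $\mathcal D$, and replaces it by a four-bang protocol inside $\mathcal D$.

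At finite $K$, Theorem 1 reduces the problem to finitely many families with at most five durations each. We have not found closed expressions for the boundaries between their regions of optimality. Our results also assume equal diagonal stiffnesses, on which Eq. (1) relies.

## Appendix A: Brachistochrones not confined to an edge

In this appendix and the next we multiply $t$ and $\boldsymbol z$ by $2K$, and divide $a,b$ by $2K$. Equation (1) keeps its form, now with $a+b\le1$. Since $k_i<K$, it gives
$$z_3>1\quad\text{at all times}. \tag{A1}$$

Consider a brachistochrone that is not confined to an edge. Then $\delta$ has a zero, since otherwise $a\equiv0$ or $b\equiv0$.

At most one $\psi_j$ vanishes. Indeed, if $\psi_3$ and one other component vanish, then $\delta$ has no zero. If $\psi_1=\psi_2=0$, then $m$ has a fixed strict sign, so the control stays at O or on NP.

### 1. Preliminary facts

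**Lemma A1.** *One has $h>0$.*

*Proof.* At $t=0$ and at $t=t_f$, the control that holds the NESS fixed is interior to the triangle and gives $\Pi=0$. If $h=0$, the affine function $\Pi$ has an interior maximum. Thus $\phi_{\rm P}=\phi_{\rm N}=0$ at both times.

By Eq. (9), $\phi_{\rm P}+\phi_{\rm N}$ is non-decreasing, so it vanishes identically and $m\le0$. Hence $\phi_{\rm P}\equiv\phi_{\rm N}\equiv0$. Equation (8) now gives $2\psi_1=2\psi_2=-\psi_3\ne0$, and therefore $z_1=z_2=z_3$. This contradicts $u_f\ne0$. ∎

**Lemma A2.** *Suppose that $b=0$ on an interval and $(\psi_1,\psi_3)\ne(0,0)$. On that interval, the control is P where $\phi_{\rm P}>0$ and O elsewhere.*

- *If $\psi_1\le0$, the set $\{\phi_{\rm P}\le0\}$ is an interval, so the control is a subword of POP.*
- *If $\psi_1\ge0$, the set $\{\phi_{\rm P}>0\}$ is an interval, so the control is a subword of OPO.*

*The mirror statement holds for $a=0$.*

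*Proof.* Where $\phi_{\rm P}\ne0$, maximisation fixes the control. Almost everywhere on $\{\phi_{\rm P}=0\}$, both $\dot\phi_{\rm P}$ and $\ddot\phi_{\rm P}$ vanish. That is, $2\psi_1+\psi_3=0$ and $a(4\psi_1+\psi_3)=0$, which force $a=0$.

Let $g=\exp\int a$. Then $\psi_1=c_1g^2$ and $\psi_3=c_3g$ with constant $c_1,c_3$, so
$$\dot\phi_{\rm P}/g=-2c_1g-c_3. \tag{A2}$$
For $c_1\le0$ this is non-decreasing, so $\phi_{\rm P}$ is first non-increasing and then non-decreasing. For $c_1\ge0$ the order is reversed. ∎

### 2. The momenta $\psi_1,\psi_2$ are not both positive

Let $t_1$ and $t_2$ be the first and last zeros of $\delta$. We claim that
$$\delta\dot\delta<0\ \text{ on }(0,t_1),\qquad \delta=0,\ a=b,\ z_1=z_2\ \text{ on }(t_1,t_2),\qquad\delta\dot\delta>0\ \text{ on }(t_2,t_f). \tag{A3}$$

If $\psi_1\psi_2\le0$, then $\dot\delta$ has a fixed strict sign, and the claim holds with $t_1=t_2$.

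If both momenta are negative, set $\chi=\ln(\psi_1/\psi_2)$. Then $\dot\delta$ has the sign of $\chi$, and $\delta\dot\chi=2\delta(a-b)\ge0$. So $\delta\chi$ is non-decreasing, and it can be constant on an interval only if $\chi=0$ there. As $\delta\chi$ vanishes at $t_1$ and $t_2$, we get $\chi=0$ on $(t_1,t_2)$, which gives the middle statement. If $\delta\chi$ vanished at some $t<t_1$, then $\chi$ and $\dot\delta$ would vanish on $(t,t_1)$, giving $\delta(t)=0$. The same argument applies after $t_2$, and this proves (A3).

On $(0,t_2)$ we have $2m=\phi_{\rm P}+\phi_{\rm N}+|\delta|$, with $|\delta|$ non-increasing. By Eq. (9), $\dot m\le-h<0$ whenever $m\le0$. Thus $m$ changes sign at most once, from positive to negative. Up to $t_2$, the control is a subword of XMO. If it includes O, then $m(t_2)<0$.

After $t_2$, suppose that $\delta>0$, the other sign being symmetric. Then $\psi_1<\psi_2$, so $\psi_1\le0$. By Lemma A2 this part is a subword of POP, and of OP if $m(t_2)<0$.

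The whole protocol is therefore a subword of XMYOY. Without an M window, it is of type (b).

Suppose that an M window is present. Then $\psi_1,\psi_2<0$, and at $t_2$ we have $\chi=\delta=0$ and $z_1=z_2$. In particular $t_2<t_f$. An O window containing $t_2$ or starting at $t_2$ would keep $\delta=0$ beyond $t_2$. Hence M is followed by Y, say P. From then on $z_2-z_1$ is positive, so $u_f>0$.

An O window must follow, since the protocol is not confined to NP. At its start, $\phi_{\rm P}=0$ and $\dot\phi_{\rm P}\le0$. These read $\psi_3z_3=2|\psi_1|z_1$ and $\psi_3\ge2|\psi_1|$, so $z_3\le z_1$. The window O preserves $z_3-z_1$, whereas $z_{3,f}>z_{1,f}$. The last P window is therefore present. During O, the function $\phi_{\rm P}$ is affine and vanishes at both ends. Thus $\dot\phi_{\rm P}=0$ and $z_3=z_1$ there.

Finally, $z_1-z_2$ decreases strictly during P and increases strictly during N. If $u_i\ne0$, reaching $z_1=z_2$ requires the first window stated in Theorem 1(c). If $u_i=0$, there can be no first window X, and $z_1=z_2=z_3$ during M. During the next P window,
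$$\frac{d}{dt}(z_3-z_1)=-(z_3-z_1)+z_1 .$$
This gives $z_3>z_1$ at the start of O, a contradiction. The protocol is thus of type (c).

### 3. Both $\psi_1$ and $\psi_2$ are positive

Here $\psi_3<0$, since otherwise the control is always O. We show in four steps that the protocol is of type (b).

**Step 1: there are finitely many bangs.** At a zero of $\delta$ we have $\psi_1z_1=\psi_2z_2$, so
$$\operatorname{sgn}\dot\delta=\operatorname{sgn}(z_1-z_2). \tag{A4}$$
We show that the closed set $Z=\{\delta=\dot\delta=0\}$ is also open.

On an interval where $m<0$, the control is O and $\dot\delta$ is constant. On an interval where $m>0$, we have $a+b=1$ and $d|\delta|/dt=(a-b)\dot\delta$ almost everywhere. There, the function
$$E=|\delta|+2(\sqrt{\psi_1}-\sqrt{\psi_2})^2\qquad\text{satisfies}\qquad \dot E=2(\sqrt{\psi_1}-\sqrt{\psi_2})^2\in[0,E].$$
In both cases, a point of $Z$ in the closure of the interval puts the whole interval in $Z$.

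If $m=0$ at a point of $Z$, then $\dot\phi_{\rm P}=\dot\phi_{\rm N}=-h<0$ there. So $m>0$ just before that point and $m<0$ just after it, and the same arguments apply on each side.

Thus $Z$ is open. It does not contain $t_f$, by Eq. (A4), so it is empty. The zeros of $\delta$ are therefore simple and finite in number. By Lemma A2, the protocol has finitely many bangs, and it has no consecutive windows POP or NON.

**Step 2: each interior P or N window crosses $z_1=z_2$.** A window is *interior* if it is neither the first nor the last. Consider an interior P window.

At its end, $z_1<z_2$. If N comes next, this follows from Eq. (A4). If O comes next, then $\phi_{\rm P}=0$ at the switch, and $\dot\phi_{\rm P}<0$ by Eq. (A2). These give $z_1<z_3$, and hence $z_1<z_2$ because $z_1z_2\ge z_3^2$.

At its start, $z_1>z_2$. Suppose first that it is preceded by N or by NO. Then $\delta$ has a zero with $\dot\delta>0$, at the switch or in the closed O window. Equation (A4) applies, and O preserves $z_1-z_2$. Otherwise the P window is preceded only by an initial O window. At that switch $\phi_{\rm P}=0$ and $\dot\phi_{\rm P}>0$, which give $z_1>z_3$. Then $z_{1,i}>z_{3,i}$, so $z_{1,i}>z_{2,i}$ by Eq. (2), and this persists during O.

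The argument for N is symmetric.

**Step 3: at most one interior window differs from O.** Otherwise there are two successive such windows, one P and one N, possibly separated by O. Let $s_1<s_2$ be times inside them at which $z_1=z_2$. Exchange P and N on $(s_1,s_2)$. By symmetry the state at $s_2$ is unchanged, so the new protocol is another brachistochrone. It is not confined to an edge either.

The new protocol contains PNPN or NPNP as a subword, so its momenta cannot fall under Appendix A 2. It also switches directly between P and N at $s_1$, where $z_1=z_2$. By Eq. (A4), this is a double zero of its function $\delta$, contradicting Step 1.

**Step 4: there are no consecutive windows OPO or ONO.** Suppose that OPO occurs. Regard the durations $\tau_j>0$ of all the windows as variables. The protocol minimises $\sum_j\tau_j$ subject to $\boldsymbol z(t_f)=\boldsymbol z_f$.

The endpoint map has rank three. To see this, note that $\boldsymbol\psi(t_f)\cdot\partial_{\tau_j}\boldsymbol z(t_f)=h>0$ for every $j$. Shifting a switch between O and P gives a nonzero variation whose second component vanishes. The protocol contains an N window, and shifting one of its switches gives a variation with nonzero second component. These two variations span the plane orthogonal to $\boldsymbol\psi(t_f)$.

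Keep $\boldsymbol\psi(t_f)$ fixed and define
$$L=h\sum_j\tau_j-\boldsymbol\psi(t_f)\cdot\boldsymbol z(t_f).$$
This Lagrangian is stationary. By the second-order Lagrange condition, its Hessian is non-negative on the kernel of the differential of the endpoint map.

Now vary only the block OPO, keeping its total duration fixed. Let $\xi=e^{-\ell}\in(0,1)$, where $\ell$ is the duration of P. At the start of P write $z_1=w$ and $z_3=w+d$. The difference $d$ does not depend on the length of the first O window. Compared with free diffusion throughout the block, the final $z_1$ and $z_3$ are lower by
$$\Delta_1=(1-\xi^2)(w-\tfrac12)-\ln\xi,\qquad\Delta_3=(1-\xi)(w+d-1)-\ln\xi ,$$
while $z_2$ is unchanged.

For each nearby $\xi$, adjust $w$ through the first O window so that $\Delta_1$ stays constant. Then
$$\Delta_3=\frac{\Delta_1-\xi\ln\xi}{1+\xi}+(1-\xi)(d-\tfrac12),$$
and differentiation gives
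$$\Delta_3'=\frac{2\xi w}{1+\xi}-(w+d),\qquad\Delta_3''=\frac{1-\xi}{\xi(1+\xi)}\Big(\frac{2\xi w}{1+\xi}-1\Big).$$

Along this curve $L=\text{const}+\psi_3\Delta_3$, where $\psi_3<0$ is the unperturbed momentum at the end of the block. Stationarity gives $\Delta_3'=0$, so the tangent to the curve lies in the kernel. It also gives $2\xi w/(1+\xi)=w+d$, which exceeds $1$ by Eq. (A1). Hence $\Delta_3''>0$ and $L''<0$, a contradiction. The case ONO is symmetric.

If the protocol had five or more windows, Step 3 would force its interior windows to be OPO or ONO. Step 4 excludes this, so it has at most four bangs.

## Appendix B: Brachistochrones confined to an edge

On the edges OP, ON and NP, respectively, the moment $z_2$, $z_1$ or $z_3$ evolves independently of the control. Integrating its equation gives the three times in Theorem 1(a). It remains to find an equally fast protocol with at most four windows.

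Choose a vertex V of the edge. Among the brachistochrones on that edge, take one whose initial stay at V has the greatest duration $\tau\ge0$. It exists by weak-* compactness of the controls. If $\tau=t_K$, we are done.

Otherwise, let $\boldsymbol\zeta(s)$, $s\in\mathbb R$, be the trajectory of the other two moments under V, with $\boldsymbol\zeta(0)$ their initial value. The rest of the protocol solves an auxiliary problem: maximise $s$, subject to steering $\boldsymbol\zeta(s)$ at time $s$ to the target at time $t_K$, with controls on the edge.

The Maximum Principle gives two momenta for this problem, and the control maximises their Hamiltonian over the edge. By transversality, the cost multiplier equals, up to sign, the difference between the maximised Hamiltonian and $\boldsymbol\psi(\tau)\cdot\boldsymbol\zeta'(\tau)$. The two momenta therefore cannot both vanish. We show that the rest of the protocol has at most three windows.

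On OP or ON, this follows from the proof of Lemma A2.

On NP, the control is P where $\delta>0$ and N where $\delta<0$. Suppose that $\psi_1,\psi_2$ are not both positive. Then either $\delta$ has no zero, or the proof of (A3) applies. In both cases the rest is a subword of XMY.

Suppose instead that both are positive. The estimate for $E$ in Step 1 holds throughout, because $a+b=1$. So the zeros of $\delta$ are simple, and the control alternates between P and N. By Eq. (A4), every interior window crosses $z_1=z_2$. If there were two interior windows, the exchange in Step 3 would produce another solution of the auxiliary problem. It would have at least four alternating windows and a switch at $z_1=z_2$, which is incompatible with both cases just described.

Adding the initial V window gives at most four windows. This completes the proof of Theorem 1. ∎

## Appendix C: Nearly uncoupled targets

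We return to the original units and let $u_f\downarrow0$, with $K$, $u_i\neq0$ and $k_f$ fixed. Negative $u_f$ follows by symmetry.

By Proposition 1, $t_K\to\infty$. The three edge times remain bounded, so type (a) is excluded for small $u_f$.

To exclude type (b), use Eq. (3) in the form
$$z_{1,f}+z_{2,f}-2z_{3,f}=\big(z_{1,i}p_0^2+z_{2,i}q_0^2-2z_{3,i}p_0q_0\big)+\int_0^{t_f}(p-q)^2 .$$
The left side tends to zero, and both terms on the right are non-negative.

Suppose that a sequence of such targets is reached with at most four bangs. After passing to a subsequence, the word is fixed. Work backwards from $t_f$, where $p=q=1$. An O window leaves $p$ and $q$ unchanged. Now consider a P window of length $\ell$ whose end values $p_e,q_e$ tend to $1$. It contributes
$$\int_0^\ell\big(q_e-p_ee^{-2Ks}\big)^2ds ,$$
which can tend to zero only if $\ell\to0$. The same is true of N windows. By induction, $p_0,q_0\to1$. The first term on the right then tends to $z_{1,i}+z_{2,i}-2z_{3,i}>0$, a contradiction.

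Every brachistochrone is therefore XMPOP for small $u_f>0$, and its first window lasts $t_{\rm X}$. We estimate the other durations. Throughout, $z_1,z_2\ge1/(4K)$.

The difference $z_2-z_1$ is zero during M and constant during O. During P it grows at the rate $4Kz_1\ge1$. The two P windows after M thus last at most $z_{2,f}-z_{1,f}=O(u_f)$ in total. The O window lasts at most $z_{2,f}$.

By Eq. (5), $\Lambda\le\Lambda_fe^{O(u_f)}=O(u_f^2)$ during the last three windows. The source term in Eq. (5) is $O(u_f^2)$ during the two P windows. During O we have $z_1=z_3$, so the source equals $\Lambda^2/(2z_1\sqrt{z_1z_2})=O(u_f^4)$. At the end of M, therefore, $\Lambda=\Lambda_f[1+O(u_f)]$.

During M the source vanishes, so the duration of this window is
$$t_{\rm M}=\frac1{2K}\ln\frac{\Lambda_{\rm X}}{\Lambda_f}+O(u_f),\qquad\text{where}\quad \Lambda_f=\frac{u_f^2}{4k_f^3}\big[1+O(u_f^2)\big].$$
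At its end, $z_3=1/(2K)+O(u_f^2)$. The two P windows change $z_3$ by $O(u_f)$, so the O window lasts
$$t_{\rm O}=\frac1{2k_f}-\frac1{2K}+O(u_f).$$
Adding the durations gives Eq. (10) and proves Theorem 2. ∎
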